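\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Consistency of Diffusion-Based Classification on Inhomogeneous and Adversarial Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dirichlet classifier labels the nodes of a graph by diffusing heat from a few seeds and centering the equilibrium temperatures. De Lara and Bonald proved that it makes no error on a complete graph with one weight inside the classes and a smaller weight across them. We determine how much of this homogeneity is needed. With two classes, none is: it suffices that each node be more strongly tied to every node of its class than to any other node. With more classes, the weights inside the classes may still vary freely, but those across classes must be equal. For general block models, these conditions are necessary and sufficient. We then prove exact recovery on inhomogeneous random graphs with arbitrary class sizes, with an optimal constant for two classes. Finally, we show that binary classification remains almost exact on sparse random graphs when an adversary adds edges inside the classes, removes edges across them and chooses the seeds.
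\end{abstract}

\section{Introduction}

When heat flows along the edges of a graph and some nodes are held at fixed temperatures, every other node settles at the weighted average of its neighbors. This equilibrium is the basis of a classical method for semi-supervised classification \cite{zhu}. The labeled nodes, or \emph{seeds}, of one class are kept hot, the other seeds are kept cold, and the temperature of a node is its score for that class. These scores carry a large constant bias when seeds are scarce \cite{calder}. De Lara and Bonald \cite{source} correct it by subtracting the mean temperature, and call the resulting algorithm the \emph{Dirichlet classifier}.

Their main theorem concerns the complete graph with weight $p$ inside the classes and weight $q<p$ across them: all nodes are correctly classified, whatever the class sizes and the numbers of seeds. The proof solves the Dirichlet problem explicitly, which is possible because the unlabeled nodes of a class are interchangeable. The later version \cite{later} treats the same model, and both papers leave random graphs open.

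Other semi-supervised algorithms have been analyzed on stochastic block models \cite{ad,fn}. The usual test of whether such a guarantee depends on homogeneity is to add edges inside the classes and remove edges across them \cite{fk}. Semidefinite programs pass this test, even without seeds \cite{fk,mpw}, but Laplacian methods are more fragile. The closest work to ours in this respect is that of Bhaskara et al.\ \cite{bhaskara} on two classes of equal size. They show that raising internal edge probabilities can defeat normalized spectral bisection. They also show that the unnormalized version succeeds, under a gap condition, if these probabilities remain $O(p-q)$ and those across classes all equal $q$.

In this paper, we extend the theorem of \cite{source} to graphs with no such symmetry, leaving the algorithm unchanged. Let $n$ be the number of nodes, $K$ the number of classes and $s$ the smallest number of seeds in a class.
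\begin{itemize}
\item \textbf{Weighted graphs.} We give a local condition under which there is no error (Theorem~\ref{th:det}). It identifies exactly the block matrices for which the classifier is consistent (Theorem~\ref{th:iff}).
\item \textbf{Inhomogeneous random graphs.} For $K=2$, let the edge probabilities be arbitrary, at least $p$ inside the classes and at most $q$ across them. With high probability there is no error if $s(\sqrt p-\sqrt q)^2\ge(1+\epsilon)\log n$ (Theorem~\ref{th:two}), and the constant $1$ cannot be lowered. Theorem~\ref{th:multi} treats any $K$.
\item \textbf{Adversarial graphs.} For two classes of comparable sizes, the fraction of errors is $O(p/(s(p-q)^2))$, even if the changes to the graph and the seeds are chosen after the graph is drawn (Theorem~\ref{th:adv}).
\end{itemize}
No explicit solution is available in these settings. The proofs rest instead on the observation that centering balances the excess of heat in one class against the lack of heat in the other.

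Sections~\ref{sec:dir} and~\ref{sec:algo} recall the Dirichlet problem and the algorithm, with one lemma on each. Weighted graphs are analyzed in section~\ref{sec:det} and random graphs in section~\ref{sec:rand}. Section~\ref{sec:conc} discusses what remains open. The lemmas are proved in the appendix.

\section{Dirichlet problem on graphs}
\label{sec:dir}

\subsection{Heat equation}

Let $G$ be a graph on the nodes $1,\dots,n$, with a symmetric matrix $A$ of non-negative weights. Loops have no effect, so we take $A_{ii}=0$. The temperature is prescribed on a set $S$ of seeds, and the other nodes are called \emph{free}. The Dirichlet problem asks for a vector $T$ with the prescribed values on $S$ such that
\begin{equation}\label{eq:lap}
\forall i\notin S,\quad \sum_{j}A_{ij}(T_j-T_i)=0.
\end{equation}
If each connected component contains a seed, the solution is unique and lies between the extreme values prescribed on $S$. On a component without seeds it is an arbitrary constant, which we set to $0$ unless stated otherwise. We write $\bar T=\frac1n\sum_jT_j$ and $x_+=\max(x,0)$.

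\subsection{Removing a node}

For random graphs we need to know how much the solution depends on a single node. The following bound involves neither the spectrum of the graph nor its largest degree.

\begin{lemma}\label{lem:remove}
Assume that $\sum_{k\in S}A_{jk}\ge N>0$ for each free node $j$. Let $i$ be a free node, and let $T$ and $T'$ be the solutions in $G$ and in $G-i$ for the same values on $S$. Then
$$
\sum_{j\ne i}|T_j-T'_j|\le\frac2N\sum_jA_{ij}(T_i-T_j)_+.
$$
\end{lemma}

\section{Node classification algorithm}
\label{sec:algo}

The nodes are partitioned into classes $V_1,\dots,V_K$, with $K\ge2$, and $y_i$ denotes the label of node $i$. Class $k$ has $n_k$ nodes, of which $s_k\ge1$ are seeds, and $s=\min_ks_k$. The algorithm described below is that of \cite{source}. Ties are always counted as errors.

\subsection{Binary classification}

Let $K=2$, and let $T$ be the solution equal to $1$ on the seeds of $V_1$ and to $0$ on those of $V_2$. A free node $i$ receives label $1$ if $T_i>\bar T$ and label $2$ if $T_i<\bar T$. Replacing $T$ by $1-T$ exchanges the two classes.

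For a level $t$, we measure the excess of heat in $V_1$ and the lack of heat in $V_2$ by
$$
\Phi_1(t)=\sum_{j\in V_1}(T_j-t)_+,\qquad \Phi_2(t)=\sum_{j\in V_2}(t-T_j)_+.
$$
The function $\Phi_1$ is non-increasing, $\Phi_2$ is non-decreasing, and both are continuous. Because of the seeds, they are strictly monotone on $[0,1]$, where
\begin{equation}\label{eq:mass}
\Phi_1(t)\ge s(1-t),\qquad \Phi_2(t)\ge st.
\end{equation}
The next lemma reduces consistency to two inequalities in which the mean temperature does not appear.

\begin{lemma}\label{lem:balance}
Let $a=\min_{V_1}T$ and $b=\max_{V_2}T$. If $\Phi_1(a)<\Phi_2(a)$ and $\Phi_2(b)<\Phi_1(b)$, then $b<\bar T<a$.
\end{lemma}

\subsection{Multi-class classification}

For each label $k$, let $T^{(k)}$ be the solution equal to $1$ on the seeds of $V_k$ and to $0$ on the other seeds. A free node $i$ receives the label $k$ with the largest score $\Delta_i^{(k)}=T^{(k)}_i-\bar T^{(k)}$. For $K=2$ this is the previous rule, provided each component contains a seed.

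\section{Analysis}
\label{sec:det}

We first consider deterministic graphs. We give a sufficient condition for consistency, and then show that it is necessary for block models.

\subsection{Separated graphs}

For a free node $i$, let $\gamma_i=\max\{A_{ij}:y_j\ne y_i\}$. We call the arc $i\to j$ \emph{strong} if $A_{ij}>\gamma_i$; such an arc stays in the class of $i$. We say that the graph is \emph{separated} if, for each free node $i$:
\begin{enumerate}
\item[(i)] $A_{ij}\ge\gamma_i$ for all $j\ne i$ in the class of $i$;
\item[(ii)] some path of strong arcs leads from $i$ to a seed;
\item[(iii)] in the case $K\ge3$ only, $A_{ij}=\gamma_i$ for all $j$ outside the class of $i$.
\end{enumerate}
The following two families are separated for every choice of seeds.
\begin{itemize}
\item \textbf{Two classes.} Assume that $A_{ij}>A_{ik}$ for all distinct $i,j,k$ with $y_i=y_j\ne y_k$. This is the \emph{strict separation} property of Balcan, Blum and Vempala \cite{bbv}. It holds for a Gaussian kernel of any bandwidth if each point is closer to all points of its class than to the other points.
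\item \textbf{Any number of classes.} Put an arbitrary connected weighted graph on each class, and add a weight $q\ge0$ to all pairs of nodes. Most nodes may then have the same weight to all seeds. The model of \cite{source} is the case where each class carries a complete graph of weight $p-q$.
\end{itemize}

\subsection{Classification}

\begin{theorem}\label{th:det}
On a separated graph, $\Delta_i^{(y_i)}>0>\Delta_i^{(l)}$ for each free node $i$ and each label $l\ne y_i$. In particular, all free nodes are correctly classified.
\end{theorem}

\begin{proof}
By (ii), each component contains a seed. Fix a label $k$, and let $T$ be either $T^{(k)}$ or $1-T^{(l)}$ with $l\ne k$. Then $T$ satisfies \eqref{eq:lap}, equals $1$ on the seeds of $V_k$, and has mean $\bar T<1$. We must show that $a=\min_{V_k}T$ exceeds $\bar T$.

If $a<1$, follow a path of strong arcs from a node of $V_k$ at temperature $a$ to a seed, and let $i$ be the last node of this path at temperature $a$. It is free and has a strong arc to a hotter node of $V_k$. By (i),
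\begin{equation}\label{eq:strict}
\sum_{j\in V_k}A_{ij}(T_j-a)>\gamma_i\sum_{j\in V_k}(T_j-a).
\end{equation}

Let $K\ge3$. If $a=1$, there is nothing to prove. Otherwise \eqref{eq:lap}, \eqref{eq:strict} and (iii) give $0>\gamma_in(\bar T-a)$. Since $\gamma_i\ge0$, we get $a>\bar T$.

Let $K=2$ and $k=1$. If $a=1$, then $\Phi_1(a)=0<\Phi_2(a)$. Otherwise, we have $A_{ij}(T_j-a)\ge-\gamma_i(a-T_j)_+$ for all $j\in V_2$, so \eqref{eq:lap} and \eqref{eq:strict} give
$$
0>\gamma_i\big(\Phi_1(a)-\Phi_2(a)\big).
$$
In both cases $\Phi_1(a)<\Phi_2(a)$. Exchanging the classes gives $\Phi_2(b)<\Phi_1(b)$, and Lemma~\ref{lem:balance} applies.
\end{proof}

The argument also bounds the margin.

\begin{corollary}\label{cor:margin}
Let $p>q\ge0$. Assume that the weights are at least $p$ inside the classes, and that across classes they are at most $q$ if $K=2$ and equal to $q$ if $K\ge3$. Then for all $i\in V_k$,
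$$
\Delta_i^{(k)}\ge\frac{s_k(p-q)}{s_k(p-q)+nq}\,\big(1-\bar T^{(k)}\big).
$$
\end{corollary}

\begin{proof}
Let $T=T^{(k)}$ and $a=\min_{V_k}T$. We may assume $a<1$. By Theorem~\ref{th:det}, $T_j<a$ outside $V_k$. Equation \eqref{eq:lap} at a coldest node of $V_k$ therefore gives
$$
0\ge(p-q)\sum_{j\in V_k}(T_j-a)+nq(\bar T-a)\ge s_k(p-q)(1-a)-nq(a-\bar T),
$$
which rearranges to the claim.
\end{proof}

In the model of \cite{source}, these inequalities are equalities at the free nodes. That model thus has the smallest relative margin of the whole family.

\subsection{General block model}

Consider finitely many blocks $\alpha$, each with a label $\ell(\alpha)$, every label being used at least once. Distinct nodes of blocks $\alpha$ and $\beta$ are joined with weight $B_{\alpha\beta}$, where $B$ is symmetric with positive entries. We call $B$ \emph{consistent} if the classifier makes no error for all block sizes (possibly zero) and all seed sets containing each label. With one block per label, this is the notion used in \cite{source}.

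\begin{theorem}\label{th:iff}
For $K=2$, the matrix $B$ is consistent if and only if $B_{\alpha\beta}>B_{\alpha\beta'}$ whenever $\ell(\alpha)=\ell(\beta)\ne\ell(\beta')$. For $K\ge3$, it is consistent if and only if there is some $q$ such that $B_{\alpha\beta}=q$ when $\ell(\alpha)\ne\ell(\beta)$ and $B_{\alpha\beta}>q$ when $\ell(\alpha)=\ell(\beta)$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{th:det}. Conversely, fix a block $\alpha$, say of label $1$, and for each $k$ a block $\beta_k$ of label $k$. Consider the graph made of one free node $i$ in block $\alpha$ and $s_k$ seeds in each block $\beta_k$. Let $b_k=B_{\alpha\beta_k}$ and $\bar b=\sum_ks_kb_k/(n-1)$. Then $T_i^{(k)}=s_kb_k/((n-1)\bar b)$ and $n\bar T^{(k)}=s_k+T_i^{(k)}$, so that
\begin{equation}\label{eq:one}
\Delta_i^{(k)}=\frac{s_k(b_k-\bar b)}{n\bar b}.
\end{equation}
For $K=2$, node $i$ is correctly classified if and only if $b_1>b_2$, which is the stated condition.

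Let $K\ge3$ and suppose that $b_2,\dots,b_K$ are not all equal, say $b_2>b_3$. Let $s_2=s_3\to\infty$, with one seed for each other label. Then $\bar b\to(b_2+b_3)/2$, so $s_2(b_2-\bar b)\to\infty$ while $s_1(b_1-\bar b)$ stays bounded, and $i$ is eventually misclassified. Consistency thus forces $b_2=\dots=b_K$, and then $b_1>b_2$ by \eqref{eq:one}.

The blocks $\beta_k$ were arbitrary and there are at least two labels other than $\ell(\alpha)$. Hence $B_{\alpha\beta}$ takes a single value $q_\alpha$ when $\ell(\beta)\ne\ell(\alpha)$, and larger values when $\ell(\beta)=\ell(\alpha)$. By symmetry, $q_\alpha=q_\beta$ for blocks of different labels, so all the $q_\alpha$ are equal.
\end{proof}

For instance, three blocks with weights $B_{12}=2$ and $B_{13}=B_{23}=1$ are never consistent, however large the internal weights are.

\section{Random graphs}
\label{sec:rand}

We now draw the edges at random, with parameters $0\le q<p\le1$, and we write $g=p-q$. The resulting graphs are typically far from separated, since many pairs of nodes in a class are not adjacent. We use the following standard form of the Chernoff bound, in which $X$ or $Y$ may be any non-negative constant.

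\begin{lemma}\label{lem:chernoff}
Let $X$ and $Y$ be independent, each a finite sum of independent variables with values in $[0,1]$. If $\E X\ge x\ge y\ge\E Y$, then $\P(X\le Y)\le\exp(-(\sqrt x-\sqrt y)^2)$.
\end{lemma}

In Theorems~\ref{th:two} and~\ref{th:multi}, the classes and the seeds are fixed, and the weights $A_{ij}$, $i<j$, are independent with values in $[0,1]$. We decouple a node from the temperatures of its neighbors by deleting it. This leave-one-out device is familiar from the study of eigenvectors \cite{afwz,bhaskara}.

\subsection{Binary classification}

Assume that for each free node $i$ there is a number $\theta_i\ge1$ such that, for all $j\ne i$,
\begin{equation}\label{eq:model}
\E A_{ij}\ge\theta_ip\quad\text{if }y_j=y_i,\qquad \E A_{ij}\le\theta_iq\quad\text{if }y_j\ne y_i.
\end{equation}
Taking $\theta_i=1$ covers all edge probabilities that are at least $p$ inside the classes and at most $q$ across them. Nothing is assumed on the class sizes, on the ratio $s_1/s_2$, or on the largest degree.

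\begin{theorem}\label{th:two}
Let $K=2$. Assume \eqref{eq:model}, and that $\lambda=\sqrt s\,(\sqrt p-\sqrt q)$ is at least $\sqrt3$. Then all free nodes are correctly classified with probability at least
$$
1-2n\exp\Big(-\big(\lambda-(3\lambda)^{1/3}\big)^2\Big).
$$
This tends to $1$ as $n\to\infty$ if $s(\sqrt p-\sqrt q)^2\ge(1+\epsilon)\log n$ for a fixed $\epsilon>0$.
\end{theorem}

\begin{proof}
Let $r=(3\lambda)^{1/3}$, $N=r^2sp/\lambda^2$ and $\delta=2/N$. Since $sp\ge\lambda^2\ge3$, we have $r\le\lambda$, $N\ge r^2\ge3$ and $\delta<1$.

\emph{The events.} Let $E_0$ be the event that each free node has total weight at least $N$ to the seeds. By Lemma~\ref{lem:chernoff}, this fails at a given node with probability at most $\exp(-sp(1-r/\lambda)^2)\le\exp(-(\lambda-r)^2)$.

For a free node $i\in V_1$, let $T'$ be the solution in $G-i$, and let $\Phi_1',\Phi_2'$ be the associated functions. Let $\tau$ be the unique level in $(0,1)$ such that
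$$
\Phi_1'(\tau)=(1-\delta)\Phi_2'(\tau).
$$
These quantities are independent of the edges at $i$. Define
$$
X=\sum_{j\in V_1\setminus\{i\}}\frac{s(T'_j-\tau)_+}{\Phi_1'(\tau)}A_{ij},\qquad
Y=\sum_{j\in V_2}\frac{s(\tau-T'_j)_+}{\Phi_2'(\tau)}A_{ij},
$$
and let $E_i$ be the event that $(1-\delta)^3X>Y$. In each sum the coefficients add up to $s$, and they lie in $[0,1]$ by \eqref{eq:mass}. Given $G-i$, the mean of $X$ is thus at least $\theta_isp$ and that of $Y$ is at most $\theta_isq$. Moreover,
$$
(1-\delta)^{3/2}\sqrt{sp}-\sqrt{sq}\ge\lambda-\frac{3\sqrt{sp}}N\ge\lambda-\frac{3\lambda}{r^2}=\lambda-r.
$$
By Lemma~\ref{lem:chernoff}, $E_i$ fails with probability at most $\exp(-(\lambda-r)^2)$. For a free node of $V_2$, define $E_i$ by exchanging the classes. With the stated probability, $E_0$ and all the $E_i$ hold, which we now assume.

\emph{The coldest node.} By Lemma~\ref{lem:balance} and symmetry, it is enough to show that $\Phi_1(a)<\Phi_2(a)$ for $a=\min_{V_1}T$. This is clear if $a=1$. Otherwise $a=T_i$ for a free node $i\in V_1$, and we use the notation above for this node. By \eqref{eq:lap}, we can define
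$$
J=\sum_jA_{ij}(a-T_j)_+=\sum_jA_{ij}(T_j-a)_+.
$$
Only nodes of $V_2$ contribute to the first sum, so $J\le\Phi_2(a)$. Let $h_k=\sum_{j\in V_k\setminus\{i\}}|T_j-T'_j|$. Lemma~\ref{lem:remove} gives $h_1+h_2\le\delta J$.

Suppose that $a\le\tau$. Since the weights are at most $1$,
\begin{align*}
\Phi_1'(\tau)X/s&\le\sum_{j\in V_1\setminus\{i\}}A_{ij}(T'_j-a)_+\le(1+\delta)J\le J/(1-\delta),\\
\Phi_2'(\tau)Y/s&\ge\sum_{j\in V_2}A_{ij}(a-T'_j)_+\ge(1-\delta)J.
\end{align*}
By the definition of $\tau$, this gives $(1-\delta)^3X\le Y$, contradicting $E_i$. Hence $a>\tau$, so that $\Phi'_1(a)<(1-\delta)\Phi'_2(a)$. Node $i$ contributes nothing to $\Phi_1(a)$, and therefore
$$
\Phi_1(a)\le\Phi_1'(a)+h_1<(1-\delta)(\Phi_2(a)+h_2)+h_1\le(1-\delta)\Phi_2(a)+\delta J\le\Phi_2(a).
$$
\end{proof}

The factor $1+\epsilon$ cannot be replaced by a constant $c<1$, for this or any other algorithm. Indeed, consider the symmetric stochastic block model with $p=u\log n/n$ and $q=v\log n/n$. Exact recovery is impossible if $(\sqrt u-\sqrt v)^2<2$ \cite{abh}, and it remains so when each label is revealed with a fixed probability less than $1$ \cite{sn}. Taking this probability close to $1$ and $(\sqrt u-\sqrt v)^2$ close to $2$ gives $s(\sqrt p-\sqrt q)^2\ge c\log n$ with high probability.

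\subsection{Multi-class classification}

In view of Theorem~\ref{th:iff}, we now require equal means across classes.

\begin{theorem}\label{th:multi}
There is an absolute constant $C$ with the following property. Let $K\ge2$, and assume that $\E A_{ij}\ge p$ inside the classes and $\E A_{ij}=q$ across them. If
$$
s^2(p-q)^2\ge C(sp+nq)\log n,
$$
then all free nodes are correctly classified with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
Let $h=sg/32$. The assumption implies that $sp\ge sg\ge sg^2/p\ge C\log n$ and $(sg)^2\ge Cnq\log n$. We take $C$ large. Let $\mathcal U$ be the family of vectors $T^{(k)}-T^{(l)}$, $k\ne l$. They solve \eqref{eq:lap} and take values in $[-1,1]$, and $\mathcal U=-\mathcal U$.

\emph{The events.} We require that each free node have total weight at least $sp/2$ to the seeds, and at most $2nq+12\log n$ to the other classes. By Lemma~\ref{lem:chernoff}, each requirement fails at a given node with probability at most $n^{-6}$.

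For $U\in\mathcal U$ and a free node $i\in V_r$, let $U'$ be the corresponding solution in $G-i$, and define
$$
\Phi'(t)=\sum_{j\in V_r\setminus\{i\}}(U'_j-t)_+,\qquad
\psi(t)=\sum_{j\in V_r\setminus\{i\}}A_{ij}(U'_j-t)_++\sum_{j\notin V_r}A_{ij}(U'_j-t).
$$
The function $\psi$ is non-increasing. Let $I$ be the set of levels $t\in[-1,1]$ such that $\Phi'(t)\ge s/4$ and $\sum_{j\ne i}(U'_j-t)\ge-h$. This closed set depends only on $G-i$. If it is not empty, let $\tau=\max I$; we then require that $\psi(\tau)>h$.

To bound the probability of failure, condition on $G-i$. The first sum in $\psi(\tau)$ has independent terms in $[0,2]$ and mean at least $p\Phi'(\tau)$. By Lemma~\ref{lem:chernoff}, it exceeds $(p-g/2)\Phi'(\tau)$ except with probability $\exp(-sg^2/(128p))$. The second sum has variance at most $4nq$, and its centered terms are bounded by $2$. By Bernstein's inequality, it exceeds its mean minus $2h$ except with probability $\exp(-h^2/(2nq+2h/3))$. Both probabilities are at most $n^{-6}$. Outside these two events,
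$$
\psi(\tau)>\frac g2\Phi'(\tau)+q\sum_{j\ne i}(U'_j-\tau)-2h\ge4h-h-2h=h.
$$
There are at most $2n+2nK^2\le4n^3$ bad events. All the requirements thus hold with probability at least $1-1/n$, and we now assume that they do.

\emph{The coldest node.} We claim that, for each $U\in\mathcal U$ and each class $V_r$,
\begin{equation}\label{eq:claim}
\text{if $a=\min_{V_r}U$ is attained at a free node and $a\le\bar U$, then }\sum_{j\in V_r}(U_j-a)<\frac s2.
\end{equation}
Let $i$ be this free node. All nodes colder than $i$ lie outside $V_r$, so Lemma~\ref{lem:remove} gives
$$
\sum_{j\ne i}|U_j-U'_j|\le\frac{8(2nq+12\log n)}{sp}\le h.
$$
If the claim were false, this would imply $a\in I$. Then $\psi(\tau)\le\psi(a)\le\sum_jA_{ij}(U_j-a)+h=h$, a contradiction.

\emph{The scores.} Let $U=T^{(k)}-T^{(l)}$ and $a=\min_{V_k}U$. We must show that $a>\bar U$. Suppose not. Since $\bar U<1$, the minimum is attained at a free node. If $\bar U\le1/2$, the seeds of $V_k$ contribute at least $s/2$ to the sum in \eqref{eq:claim}, which is impossible.

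Thus $\bar U>1/2$. For $r\ne k$, we have $U\le0$ on the seeds of $V_r$. If $\max_{V_r}U\ge\bar U$, this maximum is attained at a free node, and the seeds of $V_r$ contradict \eqref{eq:claim} for $-U$. Hence $U<\bar U$ outside $V_k$, and
$$
\sum_{j\in V_k}(U_j-a)\ge\sum_{j\in V_k}(U_j-\bar U)=\sum_{j\notin V_k}(\bar U-U_j)\ge\frac s2.
$$
This contradicts \eqref{eq:claim} again.
\end{proof}

For fixed $0<q<p<1$, Theorem~\ref{th:two} needs of order $\log n$ seeds per class, while Theorem~\ref{th:multi} needs of order $\sqrt{n\log n}$. The factor $\sqrt n$ is unavoidable for arbitrary class sizes and seeds. Take a stochastic block model with $K=3$, $s_1=s$, $s_2=s_3$, and a single free node, in $V_1$. Let $\sigma_k$ be its number of neighbors in $V_k$. As in \eqref{eq:one}, its scores are proportional to $z_k=\sigma_k-s_k(\sigma_1+\sigma_2+\sigma_3)/(n-1)$. These sum to zero, so the node is correctly classified only if $3z_1>|\sigma_2-\sigma_3|$. Since $z_1\le s$, the central limit theorem shows that this has vanishing probability when $s=o(\sqrt n)$.

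\subsection{Adversarial changes}

Let $K=2$, and let $A^0$ be the adjacency matrix of a stochastic block model, with edge probability $p$ inside the classes and $q$ across them. Following \cite{fk}, a \emph{monotone change} of $A^0$ is any symmetric non-negative matrix $A$ such that $A_{ij}\ge A^0_{ij}$ inside the classes and $A_{ij}\le A^0_{ij}$ across them. It may depend on $A^0$, and its weights may be arbitrarily large. The degrees may be far below $\log n$, so some components may have no seed. Their temperatures can be any constants in $[0,1]$.

Assume that $n_1,n_2\ge\beta n$ for some $\beta>0$, and let $d=np$. In this subsection, $c$, $C$ and $d_0$ denote positive constants that depend only on $\beta$, and $C$ may change from line to line. Let $\bar A=\E A^0+pI$, the matrix with entries $p$ inside the classes and $q$ across them. The only property of $A^0$ that we use is the following consequence of known concentration results \cite{fo,llv}.

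\begin{lemma}\label{lem:trim}
If $d\ge d_0$, then with probability at least $1-1/n-e^{-cd}$ the graph $A^0$ has a spanning subgraph $A'$ such that
$$
\|A'-\bar A\|\le\rho:=C\sqrt d\qquad\text{and}\qquad\kappa+dm\le1/p.
$$
Here $\|\cdot\|$ is the spectral norm, $\kappa=\sum_{i,j}(A^0_{ij}-A'_{ij})$, and $m$ is the number of nodes that have fewer than $\beta d/2$ neighbors of their own class in $A'$.
\end{lemma}

\begin{theorem}\label{th:adv}
With probability at least $1-1/n-e^{-cnp}$, the following holds simultaneously for all monotone changes of $A^0$ and all seed sets: the number of misclassified nodes is at most
$$
C\,n\,\frac{p}{s(p-q)^2}.
$$
\end{theorem}

\begin{proof}
Let $\Lambda=sg^2/p$, so that $\Lambda\le sp\le d$. We may assume that $\Lambda$ exceeds a large constant, since otherwise the bound is at least $n$ for a suitable $C$. We work on the event of Lemma~\ref{lem:trim}. The coldest node is now replaced by a level set, as in the truncation method for elliptic equations.

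\emph{Level sets.} Let $\eta=g/(2p)\le1/2$, and let $t\in(0,1)$ be any level such that
\begin{equation}\label{eq:level}
\Phi_2(t)\le(1+\eta)\Phi_1(t).
\end{equation}
Write $M=\Phi_1(t)$. By \eqref{eq:mass}, $s\le\Phi_1(t)+\Phi_2(t)\le3M$. Define $w_j=(T_j-t)_+$ on $V_1$ and $w_j=-(t-T_j)_+$ on $V_2$. Then $|w_j|\le1$ and $\|w\|_2^2\le3M$, and $(\bar Aw)_i=p\Phi_1(t)-q\Phi_2(t)\ge gM/2$ for $i\in V_1$. For any $v\in[0,1]^n$ supported on $V_1$, the signs of $w$ give $v^\top Aw\ge v^\top A^0w\ge v^\top A'w-\kappa$. Hence
\begin{equation}\label{eq:test}
v^\top Aw\ge\frac g2M\|v\|_1-\rho\sqrt{3M}\,\|v\|_2-\kappa.
\end{equation}

Let $W=\{i\in V_1:T_i\le t\}$, a set of free nodes. Let $u_i=t-T_i$ on $W$ and $u_i=0$ elsewhere. For $i\in W$, we have $T_j-T_i=w_j+u_i-u_j$ if $j\in V_1$, and $T_j-T_i\ge w_j$ if $j\in V_2$. By \eqref{eq:lap},
\begin{equation}\label{eq:sub}
\forall i\in W,\quad (Aw)_i+\sum_{j\in V_1}A_{ij}(u_i-u_j)\le0.
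\end{equation}
Sum over $i\in W$. The terms with $j\in W$ in the double sum cancel and the others are non-negative, so $\mathbf 1_W^\top Aw\le0$. By \eqref{eq:test}, the number $x=M|W|$ satisfies $gx/2\le\rho\sqrt{3x}+\kappa$. Thus $x\le48\rho^2/g^2+4\kappa/g\le Cd/g^2$, where we used $\kappa g\le1$. We have shown that \eqref{eq:level} implies
\begin{equation}\label{eq:count}
|\{i\in V_1:T_i\le t\}|\le Cn/\Lambda.
\end{equation}
It remains to check \eqref{eq:level} at the level $\bar T$.

\emph{The balanced level.} Take for $t$ the level such that $\Phi_1(t)=\Phi_2(t)=M$. Multiplying \eqref{eq:sub} by $u_i$ and summing gives
$$
u^\top Aw+\frac12\sum_{i,j\in V_1}A_{ij}(u_i-u_j)^2\le0.
$$
Since $A\ge A'$ inside $V_1$ and $0\le u_i\le1$, the second term is at least
$$
\sum_{i,j\in V_1}A'_{ij}u_i^2-u^\top A'u\ge\frac{\beta d}2\big(\|u\|_2^2-m\big)-(p|W|+\rho)\|u\|_2^2\ge\frac{\beta d}4\|u\|_2^2-dm.
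$$
The last step holds because $p|W|+\rho\le Cd/\Lambda+C\sqrt d$ by \eqref{eq:count}, and $d\ge\Lambda$ is large. Applying \eqref{eq:test} to $v=u$, we obtain
$$
\frac g2M\|u\|_1\le\rho\sqrt{3M}\,\|u\|_2-\frac{\beta d}4\|u\|_2^2+\kappa+dm\le\frac{3\rho^2M}{\beta d}+\frac1p\le CM,
$$
since $1/p\le s\le3M$. Therefore $\sum_{j\in V_1}(t-T_j)_+\le C/g$. Exchanging the classes, $\sum_{j\in V_2}(T_j-t)_+\le C/g$.

\emph{The mean temperature.} As $\Phi_1(t)=\Phi_2(t)$, we have
$$
n|\bar T-t|=\Big|\sum_{j\in V_2}(T_j-t)_+-\sum_{j\in V_1}(t-T_j)_+\Big|\le\frac Cg.
$$
The functions $\Phi_1$ and $\Phi_2$ are $n$-Lipschitz, and $\eta M\ge\Lambda/(6g)$. For $\Lambda$ large, $\Phi_1(\bar T)$ and $\Phi_2(\bar T)$ are thus both within $\eta M/3$ of $M$. Since $(1+\eta/3)/(1-\eta/3)\le1+\eta$, the level $\bar T\in(0,1)$ satisfies \eqref{eq:level}. Then \eqref{eq:count} bounds the number of errors in $V_1$, and the same bound holds in $V_2$ by symmetry.
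\end{proof}

The fraction of errors thus vanishes as soon as $s(p-q)^2/p\to\infty$. For a fixed ratio $p/q>1$, it is enough that the expected number of neighboring seeds of each class tend to infinity, however slowly. For $s$ proportional to $n$, the condition reads $n(p-q)^2/p\to\infty$, which is the threshold for almost exact recovery in the sparse symmetric model with no adversary and no seeds \cite{mns}.

\section{Conclusion}
\label{sec:conc}

Temperature centering makes heat diffusion consistent well beyond the model for which it was introduced. With two classes, a comparison of the weights at each node is enough, and the guarantee survives random sampling and monotone changes. With more classes, the classifier tolerates inhomogeneity inside the classes but not across them.

Some questions remain. The constant of Theorem~\ref{th:two} is optimal over the whole family of models, but a particular model may need fewer seeds. We have not shown that the condition of Theorem~\ref{th:adv} is necessary when $s=o(n)$. Finally, Theorem~\ref{th:iff} shows that the algorithm must be modified to handle unequal weights across three or more classes, and it would be useful to find such a modification that keeps its simplicity.

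\appendix

\section*{Appendix: Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:remove}]
Let $F$ be the set of free nodes other than $i$, and let $f_j=T_j-T'_j$ for $j\ne i$. Then $f$ vanishes on $S$. Subtracting equations \eqref{eq:lap} for the two graphs gives $\sum_{k\ne i}A_{jk}(f_j-f_k)=A_{ij}(T_i-T_j)$ for $j\in F$. Hence
$$
\Big(N+\sum_{k\in F}A_{jk}\Big)|f_j|\le\sum_{k\in F}A_{jk}|f_k|+A_{ij}|T_i-T_j|.
$$
Sum over $j\in F$. The double sums cancel because $A$ is symmetric, leaving $N\sum_j|f_j|\le\sum_jA_{ij}|T_i-T_j|$. By \eqref{eq:lap} at node $i$, the right-hand side equals $2\sum_jA_{ij}(T_i-T_j)_+$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
The function $\Phi_1-\Phi_2$ is non-increasing, positive at $b$ and negative at $a$, so $b<a$. For $t\in[b,a]$, we have $T_j\ge t$ on $V_1$ and $T_j\le t$ on $V_2$, so that $\Phi_1(t)-\Phi_2(t)=n(\bar T-t)$. It remains to take $t=b$ and $t=a$.
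\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chernoff}]
For a variable $Z\in[0,1]$ and a real $\mu$, convexity gives $\E e^{\mu Z}\le\exp((e^\mu-1)\E Z)$. For $\mu\ge0$, we deduce that
$$
\P(X\le Y)\le\E e^{\mu(Y-X)}\le\exp\big(y(e^\mu-1)-x(1-e^{-\mu})\big).
$$
Take $e^\mu=\sqrt{x/y}$ if $y>0$, and let $\mu\to\infty$ if $y=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
We use Theorem 2.1 of \cite{llv}, with its parameter $r$ equal to $1$. It concerns a random graph with independent edges, with $d$ equal to $n$ times the largest edge probability, and states that the following holds with probability at least $1-1/n$. If the weights of the edges incident to any set of at most $10n/d$ nodes are reduced in any way, the resulting matrix $A'$ satisfies $\|A'-\E A^0\|\le C(\sqrt d+\sqrt{d'})$, where $d'$ is its largest degree and $C$ is an absolute constant.

Let $D_i$ be the degree of node $i$ in $A^0$, and obtain $A'$ by deleting all edges at the nodes with $D_i>2d$. Below, $c_1,c_2,c_3>0$ depend only on $\beta$, and $d_0$ is large. Lemma~\ref{lem:chernoff} gives $\P(D_i>2d)\le e^{-2c_1d}$, and $\E D_i^2\le(d+1)^2$. By the Cauchy--Schwarz inequality,
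$$
\E\kappa\le2\sum_i\E\big[D_i\mathbf 1_{\{D_i>2d\}}\big]\le2n(d+1)e^{-c_1d}.
$$
A node counted by $m$ either has lost an edge or has fewer than $\beta d/2$ neighbors of its class in $A^0$. There are at most $\kappa$ nodes of the first kind. The expected number of neighbors of a node in its class is at least $\beta d-1\ge3\beta d/4$, so a node is of the second kind with probability at most $e^{-c_2d}$, by Lemma~\ref{lem:chernoff}. Thus $\E[\kappa+dm]\le ne^{-c_3d}$. By Markov's inequality, $\kappa+dm\le n/d=1/p$ except with probability $de^{-c_3d}\le e^{-cd}$.

On this event, at most $\kappa/(2d)\le10n/d$ nodes have $D_i>2d$. The quoted theorem then applies with $d'\le2d$, and the result follows since $\|\bar A-\E A^0\|=p\le1$.
\end{proof}

\end{document}
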